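# Minimum Completion Time of Ill-Conditioned Federated Learning Over Wireless Networks With Random Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least time in which any federated learning (FL) protocol can train a model when computation and upload latencies are random. The $K$ users hold equally weighted, $L$-smooth, $\gamma$-strongly convex losses in arbitrarily high dimension. The ratio $L/\gamma$ is at least a constant multiple of $K$, the relative accuracy $\epsilon$ is at most $(\gamma/L)^2$, and the latencies are independent and identically distributed (i.i.d.) over time slots. For independent users with arbitrary latency distributions, the minimum completion time is determined up to universal constants. It is $\Theta\sqrt{L/(\gamma K)}\ln(1/\epsilon)$, where $\Theta$ is an explicit functional of the users' ages of information. For arbitrarily dependent users, it is determined up to a factor $\ln^2K$ by a semidefinite program that measures aggregation error. These limits can exceed the time needed to hear from the users. The excess is a factor of order $\sqrt{\ln K}$ for memoryless latencies, and at least $K^{1/12}$, up to logarithms, for some dependent ones. The lower bounds hold for randomized protocols with arbitrary messages and any dimension-independent amount of local computation.

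## I. Introduction

In wireless FL, CPU frequencies, transmit powers and bandwidths determine how quickly users report to a base station (BS). To allocate these resources, one must know how the latencies determine the training time. Yang, Chen, Saad, Hong and Shikh-Bahaei [1] bound the number of rounds of one algorithm, multiply it by a fixed latency, and minimize energy subject to the resulting deadline. Related designs use other convergence bounds [2], the age of information [3], or queueing models [4]. Such bounds do not show whether another algorithm could finish sooner on the same network. The question becomes harder when fading and random access make the latencies random.

Optimal rates are known for synchronous rounds [5] and for sequential sampling of a finite sum [6], [7]. Convergence with delays was analyzed in [8], [9]. Optimal wall-clock times were obtained in [10], [11] for stochastic and nonconvex problems with prescribed worker speeds, and [12] treats random computation times. For dependent sampling, [13] gives spectral conditions that suffice for convergence. Most lower bounds in this area hide a chain of coordinates and count the time needed to discover them. We show that the waiting times behind this argument do not determine the completion time under random latencies.

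This paper characterizes the minimum completion time under assumptions A1 and A2 below, for latencies that are i.i.d. over slots. The contributions are as follows.

- For independent users with arbitrary, unequal latency distributions, we give a formula that is exact up to universal constants (Theorem 1).
- For an arbitrary joint distribution of the users' latencies, we give a spectral formula that is exact up to $\ln^2K$ (Theorem 2).
- We develop a lower bound in which the hidden chain is replaced by a tensor tree (Lemmas 2 and 3). A report then reveals only linear combinations of the next coordinates, so a protocol must also cancel its own sampling noise.
- We show that this effect costs exactly the order $\sqrt{\ln K}$ for memoryless latencies, and a power of $K$ for some dependent ones (Corollaries 1 and 2).

Several ingredients come from earlier work. The algorithm combines negative momentum [7], user-specific anchors [14] and nested variance reduction [15]. Random embeddings with dead zones appear in [6], and a reduction to Krylov spaces in [16]. Our two hard constructions are related to the approximate degree of OR [17] and to span programs [18]. A square root of a logarithm also arises in variable-time quantum search [19].

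Section II describes the model and the algorithm. Section III develops the lower bound, and Section IV states the main theorems. Section V gives examples, and Section VI concludes.

## II. System Model

One BS serves $K\ge2$ users. The symbols $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

### A. Computation and Transmission Model

At each integer time $t\ge0$, the BS broadcasts a message and each user may start a *job*, which consists of local computation and an upload. The report of user $k$ is fixed when the job starts and reaches the BS at time $t+X_{k,t}$, where $X_{k,t}\in\{1,2,\dots,\infty\}$. The value $\infty$ represents an outage or a user that is not scheduled. Jobs may overlap. As in [1], the downlink time is neglected and reports carry real vectors.

The vectors $(X_{1,t},\dots,X_{K,t})$ are i.i.d. over $t$, and $\Pr(X_{k,0}<\infty)>0$ for each $k$. Define

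$$
Y_k=\min_{t\ge0}(t+X_{k,t}),\qquad \mathcal U_r=\{k:Y_k\le r\}.
$$

Thus $\mathcal U_r$ is the set of users that deliver a fresh report within a window of length $r$. The variable $Y_k$ has the distribution of the stationary age of information of user $k$.

Let $R$ be the least integer such that $\Pr(Y_k\le R)\ge1/2$ for all $k$. Disjoint windows are independent, so

$$
\Pr(Y_k>r)\le2^{-\lfloor r/R\rfloor}. \tag{1}
$$

### B. FL Model

The goal is to minimize $F=\frac1K\sum_kF_k$ over $\mathbb R^d$. Let $w^*$ be the minimizer. An output $\hat w$ is *accurate* if

$$
F(\hat w)-F(w^*)\le\epsilon\,\big(F(0)-F(w^*)\big).
$$

We make two assumptions.

- **A1:** Each $F_k$ is $\gamma$-strongly convex and has an $L$-Lipschitz gradient.
- **A2:** $L/\gamma\ge C_0K$ for a sufficiently large universal constant $C_0$, and $\epsilon\le(\gamma/L)^2$.

Put $\ell=\ln(1/\epsilon)$ and $\chi=(L/\gamma-1)/K$. Then

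$$
F(w)/\gamma=\tfrac12\|w\|^2+\sum_k\phi_k(w),
$$

where $\phi_k=(F_k-\frac\gamma2\|\cdot\|^2)/(K\gamma)$ is convex and $\chi$-smooth.

In a job, user $k$ may make up to $Q$ adaptive value and gradient queries to $F_k$. Query points, messages and the output may be arbitrary measurable functions of the available information and of shared randomness.

The *minimum completion time* $T^*$ is the least $T$ with the following property. There is a finite $Q$ such that, in every dimension, some protocol gives the BS an accurate output by time $T$ with probability at least $0.9$ on every instance satisfying A1.

The lower bounds hold even if all latencies are announced in advance. The upper bounds use only their distribution, $L$ and $\gamma$.

### C. FL Algorithm

A *level-$j$ frame* is a block $\{n2^j,\dots,(n+1)2^j-1\}$ of times. For a sequence $v$, let $(\mathsf M_jv)_t$ be its average over the level-$j$ frame two before the one containing $t$.

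User $k$ works on levels $j_k,\dots,J$, where $0\le j_k<J$. It has momentum parameters $\eta_{kj}\ge0$ for $j_k<j\le J+1$, with sum $\eta_k$. The BS has parameters $m>0$ and $\beta_j\ge0$, and uses random aggregation weights $\pi_{kj,t}$. All iterates vanish for $t<0$.

**Algorithm 1** (step at time $t\ge0$).

1. Set $q_{kj}=(\mathsf M_ju_k)_t$ for $j_k<j\le J$.
2. Let $q_{k,J+1}$ be the value of $q_{kJ}$ in the latest level-$J$ frame, at least two frames back, in which some weight $\pi_{kJ,\cdot}$ was nonzero. If there is no such frame, use $0$.
3. Set $q_{kj_k}=\big((\mathsf M_{j_k}z)_t+\sum_{j>j_k}\eta_{kj}q_{kj}\big)/(1+\eta_k)$.
4. With $\Delta_{kj}=\nabla\phi_k(q_{kj})-\nabla\phi_k(q_{k,j+1})$, form
$$G_t=\sum_k\Big(\nabla\phi_k(q_{k,J+1})+\sum_{j=j_k}^J\pi_{kj,t}\Delta_{kj}\Big).$$
5. Obtain $z_t$ from the linear equation
$$m(z_t-z_{t-1})+z_t+\sum_j\beta_j\big(z_t-(\mathsf M_jz)_t\big)+G_t=0.$$
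6. Set $u_{k,t}=\big(z_t+\sum_{j>j_k}\eta_{kj}q_{kj}\big)/(1+\eta_k)$.

The points defining $\Delta_{kj}$ are constant on each level-$j$ frame and are known when the preceding frame begins. Every job started in that preceding frame can therefore report the required gradients.

We call the weights *admissible* if two conditions hold.

- The weight $\pi_{kj,t}$ depends only on the latencies of the jobs started in that preceding frame and on independent randomness attached to them. It is known by time $t$, and it vanishes unless such a job of user $k$ has arrived.
- The probability that $\pi_{kJ,\cdot}$ is nonzero somewhere in a frame is the same for all frames and is at least $1/9$.

The level-$j$ noise is $n_{j,t}=\sum_{k:j_k\le j}(\pi_{kj,t}-1)\Delta_{kj}$.

**Lemma 1.** Assume A1 and A2. Let the weights be admissible, and let $\nu_j,v_{kj}\ge0$ be such that, for all $t\ge0$ and all choices of $\eta_{kj},\beta_j$,

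$$
-\mathbb E\Big\langle\sum_jn_{j,t},z_t-w^*\Big\rangle\le\frac12\mathbb E\Big[m\|z_t-z_{t-1}\|^2+\sum_j\nu_j\|z_t-(\mathsf M_jz)_t\|^2+\sum_{k,j}v_{kj}\|\Delta_{kj}\|^2\Big]. \tag{2}
$$

Suppose also that $R\le2^J\le m$ and

$$
\chi\sum_k4^{j_k}\le m^2,\qquad \sum_j2^j\nu_j\le m,\qquad \chi\max_k\sum_j2^jv_{kj}\le m. \tag{3}
$$

Then Algorithm 1, with suitable $\eta_{kj},\beta_j$, shows that $T^*\le Cm\ell$.

*Proof:* See Appendix A. □

## III. A Lower Bound for All Protocols

### A. Reduction to Linear Algebra

Let $0\preceq A_k\preceq(\chi/2)I$ be $n\times n$ matrices, let $b\ne0$, and let $x^*$ minimize

$$
f(x)=\tfrac12\|x\|^2+\tfrac12\sum_kx^\top A_kx-b^\top x. \tag{4}
$$

Write $\mathrm{cl}_k(E)$ for the smallest $A_k$-invariant subspace containing $E$. Define $E(t)$ recursively as the span of $b$ and of the spaces $\mathrm{cl}_k(E(s))$, over all jobs $(k,s)$ delivered by time $t$.

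**Lemma 2.** With probability at least $0.8$ over the latencies,

$$
\mathrm{dist}(x^*,E(T^*))^2\le4\epsilon\,\big(f(0)-f(x^*)\big).
$$

*Proof:* See Appendix B. □

Lemma 2 confines arbitrary protocols to a span without revealing individual coordinates in its support. We now exploit this.

### B. From One Window to the Whole Training Process

A *gadget* consists of:

- a set $\mathcal A$ of at most $\lceil K/2\rceil$ users;
- a finite-dimensional Euclidean space $\mathcal F$ and a unit vector $\psi\in\mathcal F$;
- orthogonal projections $P_k$ on $\mathcal F$, for $k\in\mathcal A$, whose sum $H$ is invertible.

A *chain* in $[s,t]$ is a nonempty sequence of jobs of users $k_1,\dots,k_i\in\mathcal A$, all started and delivered within $[s,t]$, in which each job starts no earlier than the previous one is delivered. Let $\mathcal G(s,t)$ be the span of the vectors $P_{k_i}\cdots P_{k_1}\psi$ over these chains.

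**Lemma 3.** Assume A2. Suppose that a gadget and a number $t>0$ satisfy

$$
\psi^\top H^{-1}\psi\le\varrho\le8,\qquad \mathbb E\,\mathrm{dist}(\psi,\mathcal G(0,t))^2\ge e^{-10}.
$$

Then $T^*\ge c\,t\,\ell\sqrt{\chi/\varrho}$.

*Proof:* See Appendix C. □

Taking $\mathcal F=\mathbb R$ and $P_k=1$ recovers the usual chain argument. Given a set $S$ of users, let $\mathcal A$ contain $\lceil|S|/2\rceil$ of them. Take $\varrho=1/|\mathcal A|$, and let $t$ be the least median of $\min_{k\in\mathcal A}Y_k$, minus $1/2$. As in (1), the mean of this minimum is at most twice its median. We obtain

$$
T^*\ge c\sqrt\chi\,\Xi\,\ell,\qquad \Xi=\max_{S\ne\emptyset}\sqrt{|S|}\;\mathbb E\min_{k\in S}Y_k\ge R/2. \tag{5}
$$

We call $\Xi$ the *waiting bound*. Gadgets of higher dimension give more.

## IV. Minimum Completion Time

### A. Independent Users

Let $o_k(r)=\Pr(Y_k>r)/\Pr(Y_k\le r)\in[0,\infty]$ be the odds that the age of user $k$ exceeds $r$. Define

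$$
\Theta^2=\inf_{\tau_1,\dots,\tau_K\ge1}\Big\{\sum_{k=1}^K\tau_k^2+\max_k\int_{\tau_k}^\infty r\,o_k(r)\,dr\Big\}. \tag{6}
$$

**Theorem 1.** Assume A1 and A2, and let the latencies be i.i.d. over slots and independent across users. Then

$$
T^*\asymp\Theta\,\sqrt{\frac{L}{\gamma K}}\;\ln\frac1\epsilon .
$$

Algorithm 1 attains this order with $O(\ln K)$ gradients per job.

*Proof:* See Appendix D. □

In (6), the BS accepts a delay $\tau_k$ from user $k$, and the first term is the cost of these delays. The integral is the cost of sampling noise on all longer time scales. The lower bound shows that the costs of different scales must be added.

The theorem applies to any resource allocation that produces such latencies. It therefore gives a completion time constraint that is necessary and sufficient up to a constant in the deadline. It also shows that further local computation cannot improve the order.

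The factor $\ln K$ in the report size is needed only when latencies are unknown at the start of a job. Otherwise, a delivered job needs on average at most two gradients and one uploaded vector (Appendix D).

### B. Dependent Users

Shared shadowing, interference and joint scheduling make the users dependent. An *aggregation rule* for a window of length $r$ assigns to the set $\mathcal U_r$ a vector $\pi\in\mathbb R^K$ supported on that set. Define

$$
V(r)=\min_\pi\lambda_{\max}\Big(\mathbb E\,(\pi-\mathbf 1)(\pi-\mathbf 1)^\top\Big),\qquad \Phi=\sup_{r>0}r\sqrt{V(r)}. \tag{7}
$$

The minimum is a semidefinite program. Its value is the least worst-case mean squared error with which a linear rule estimates $\sum_kg_k$ from fresh reports, over vectors with $\sum_k\|g_k\|^2=1$.

**Theorem 2.** Assume A1 and A2, and let the latency vectors be i.i.d. over slots with an arbitrary joint distribution. Then

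$$
\frac{c\,\Phi}{\ln K}\sqrt{\frac L{\gamma K}}\,\ln\frac1\epsilon\;\le\;T^*\;\le\;C\,\Phi\ln K\,\sqrt{\frac L{\gamma K}}\,\ln\frac1\epsilon .
$$

Algorithm 1 attains the upper bound with $O(\ln K)$ gradients per job.

*Proof:* See Appendix E. □

## V. Examples

Assumptions A1 and A2 remain in force.

### A. Fixed Allocations and Outages

If user $k$ has a fixed latency $x_k$, then $\Theta^2=\sum_kx_k^2$. The completion time is thus of order $\sqrt{L/\gamma}\,\ell$ times the root mean square latency. For comparison, the guarantee in [1] uses at least $2(L/\gamma)^3\ell$ rounds, each as long as the largest latency.

If independent users have latency $1$ with probability $\lambda_k$ and are otherwise in outage, (6) gives

$$
\Theta^2\asymp K+\max_k\lambda_k^{-2}. \tag{8}
$$

### B. Memoryless Latencies

**Corollary 1.** Let $\lambda\le K^{-1/2}$. Suppose that each user is independently scheduled with probability $\lambda$ per slot, and that a scheduled job has a geometric latency with mean $1/\lambda$. Then $\Xi\asymp1/\lambda$, whereas

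$$
T^*\asymp\frac1\lambda\sqrt{\frac{L\ln K}{\gamma K}}\;\ln\frac1\epsilon .
$$

*Proof:* See Appendix F. □

The factor $\sqrt{\ln K}$ is therefore a property of this standard queueing model. No protocol can remove it.

### C. Dependent Outages

**Corollary 2.** For infinitely many $K$, there is a distribution of latencies in $\{1,\infty\}^K$ for which $\Xi\le C\sqrt{K\ln K}$ and $\Phi\ge cK^{7/12}$. Its minimum completion time is at least $cK^{1/12}/\ln K$ times that of independent users with the same marginal distributions.

*Proof:* See Appendix F. □

In this network, dependence changes the waiting bound by at most a factor $C\sqrt{\ln K}$. Yet it slows every protocol by a power of $K$.

## VI. Conclusions

For equally weighted, ill-conditioned, strongly convex losses at high accuracy, with latencies that are i.i.d. over slots, we have determined the minimum completion time of FL. The result is exact up to constants for independent users and up to $\ln^2K$ for dependent users. The time is governed by how accurately fresh reports can be aggregated on each time scale.

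The hard instances have very large dimension, and the constants are not optimized. The regime $L/\gamma<C_0K$, unequal weights, channels with memory and the remaining logarithms for dependent users are not settled here.

## Appendix A: Proof of Lemma 1

Put $v_{k,J+1}=0$ and choose

$$
\eta_{kj}=2\chi(v_{k,j-1}+v_{kj})+m2^{-j}\mathbf 1_{\{j=j_k+1\}},\qquad
\beta_j=\nu_j+\sum_{k:j_k=j}\frac{\chi}{1+\eta_k}.
$$

By (3), $\sum_j2^j\eta_{kj}\le7m$ and $\sum_j2^j\beta_j\le3m$.

Let $h_k(w)=\phi_k(w)-\phi_k(w^*)-\langle\nabla\phi_k(w^*),w-w^*\rangle\ge0$. Write $x_k=q_{kj_k}$ and $d_{kj}=\|\nabla\phi_k(x_k)-\nabla\phi_k(q_{kj})\|^2$. Steps 3 and 6 give

$$
z_t-w^*=(1+\eta_k)(u_k-x_k)+(x_k-w^*)+\sum_j\eta_{kj}(x_k-q_{kj}),
$$

and $u_k-x_k=(z_t-(\mathsf M_{j_k}z)_t)/(1+\eta_k)$. Take the inner product with $\nabla h_k(x_k)$. Use smoothness for the first term and convexity for the second. For the third, use

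$$
\langle\nabla h_k(x_k),x_k-q_{kj}\rangle\ge h_k(x_k)-h_k(q_{kj})+d_{kj}/(2\chi).
$$

The result is

$$
\langle\nabla h_k(x_k),z_t-w^*\rangle\ge h_k(u_k)+\sum_j\eta_{kj}\Big(h_k(u_k)-h_k(q_{kj})+\frac{d_{kj}}{2\chi}\Big)-\frac{\chi\|z_t-(\mathsf M_{j_k}z)_t\|^2}{2(1+\eta_k)}. \tag{9}
$$

Since $w^*+\sum_k\nabla\phi_k(w^*)=0$, we have

$$
z_t+G_t=z_t-w^*+\sum_k\nabla h_k(x_k)+\sum_jn_{j,t}.
$$

Take the inner product of step 5 with $z_t-w^*$. Apply (2), (9), the bound $\|\Delta_{kj}\|^2\le2d_{kj}+2d_{k,j+1}$, and the identity $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$. By the choice of parameters, the squared increments and the $d_{kj}$ can be dropped. With $Z_t=\mathbb E\|z_t-w^*\|^2$ and $\bar h_{k,t}=\mathbb Eh_k(u_{k,t})$, Jensen's inequality gives, for $t\ge0$,

$$
\frac m2(Z_t-Z_{t-1})+Z_t+\sum_j\frac{\beta_j}2\big(Z_t-(\mathsf M_jZ)_t\big)+\sum_k\Big[\bar h_{k,t}+\sum_j\eta_{kj}\big(\bar h_{k,t}-\mathbb Eh_k(q_{kj})\big)\Big]\le0. \tag{10}
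$$

For $t<0$, the left side is at most $2D_0$, where $D_0=(F(0)-F(w^*))/\gamma$.

Let $\theta=c/m$ with $c$ small, and write $[a]=\sum_{t\le T}e^{\theta t}a_t$. For nonnegative sequences, $[\mathsf M_ja]\le e^{3\theta2^j}[a]$.

By admissibility, the event that selects a new anchor in step 2 is independent of both the candidate and the previous anchor. Hence $\mathbb Eh_k(q_{k,J+1})$ is a geometric mixture of earlier values of $\mathbb Eh_k(q_{kJ})$, with success probability at least $1/9$. It follows that

$$
[\mathbb Eh_k(q_{kj})]\le(1+C\theta2^j)[\bar h_k]\qquad(j_k<j\le J+1).
$$

Summing (10) with weights $e^{\theta t}$ gives

$$
\frac m2e^{\theta T}Z_T+(1-C\theta m)\Big([Z]+\sum_k[\bar h_k]\Big)\le\frac{2D_0}\theta .
$$

Thus $Z_T\le Ce^{-cT/m}D_0$. By smoothness, A2 and Markov's inequality, $z_T$ is accurate with probability at least $0.95$ for $T=Cm\ell$.

The algorithm initially needs each $\nabla\phi_k(0)$. By (1), all of them arrive within $R\lceil\log_2(20K)\rceil$ slots with probability at least $0.95$. Start the algorithm's clock $2^J$ slots later. The additional time is at most $Cm\ell$. □

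## Appendix B: Proof of Lemma 2

We first prove a special case of a result in [20].

*For a finite family of subspaces of $\mathbb R^n$, every sequence of orthogonal projections onto its members, started at $y$, has total length at most $B\|y\|$, where $B$ depends only on the family.*

Use induction on the size of the family, and factor out its common intersection. Cut the sequence into minimal blocks that use every member. By induction, each block, and any final incomplete block, has length at most a fixed multiple of its initial norm. It suffices to show that a complete block contracts the norm by a fixed factor.

Suppose that the block starts at a unit vector $y$ and reduces the squared norm by $\vartheta^2$. Each step then has length at most $\vartheta$. If $I$ is the intersection of the members used so far, the iterates remain within $2\,\mathrm{dist}(y,I)$ of $y$. So the next new member $S$ satisfies $\mathrm{dist}(y,S)\le2\,\mathrm{dist}(y,I)+\vartheta$. In finite dimension, $\mathrm{dist}(y,I\cap S)$ is at most a fixed multiple of $\mathrm{dist}(y,I)+\mathrm{dist}(y,S)$. Once all members have appeared, $1=\mathrm{dist}(y,\{0\})\le B'\vartheta$. This proves the claim.

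**The losses.** Let $\mathcal S_k$ be the finite family of all possible spaces $\mathrm{cl}_k(E(s))$ with $s\le T^*$. Let $\Gamma_k(y)$ be the supremum of the lengths above for this family. It is a seminorm, and

$$
\Gamma_k(y)\ge\|y-P_Sy\|+\Gamma_k(P_Sy)\qquad(S\in\mathcal S_k). \tag{11}
$$

Let $W:\mathbb R^n\to\mathbb R^d$ be a uniformly random isometry. For small $\delta>0$, define

$$
\phi_k(w)=\max_{y\in\mathrm{ran}A_k}\Big\{\langle W^\top w,y\rangle-\tfrac12y^\top A_k^+y-\delta\|w\|\Gamma_k(y)\Big\}+B_1\delta\|w\|^2-\frac{\langle Wb,w\rangle}K .
$$

Here $B_1$ and the constants in $O(\delta)$ do not depend on $d$, $W$ or $\delta$.

The unique maximizer satisfies $y=A_k(W^\top w-\delta\|w\|s)$ for some $s\in\partial\Gamma_k(y)$, and $\|s\|\le B$. Comparing the optimality conditions at $w$ and $w'$ gives

$$
\langle W(y-y'),w-w'\rangle\ge\frac2\chi\|y-y'\|^2-\delta B\|w-w'\|\,\|y-y'\|.
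$$

So $w\mapsto Wy$ is $(\chi/2+O(\delta))$-Lipschitz and is monotone up to $O(\delta)$. The gradient of the maximum is $Wy-\delta\Gamma_k(y)w/\|w\|$, extended by $0$ at $w=0$. Its second term is $O(\delta)$-Lipschitz.

Hence $\phi_k$ is convex and $\chi$-smooth for a suitable $B_1$ and small $\delta$. Also, $w^*=Wx^*+O(\delta)$, and the initial gap of $F/\gamma$ is $f(0)-f(x^*)+O(\delta)$.

**The protocol.** Suppose that $S\in\mathcal S_k$ and

$$
\|(I-P_S)W^\top w\|\le\delta\|w\|. \tag{12}
$$

The projection $P_S$ commutes with $A_k$. By (11), replacing $y$ with $P_Sy$ does not decrease the maximand. The maximizer therefore lies in $S$.

Fix the latencies and the shared randomness. Consider an ideal run in which job $(k,s)$ receives answers computed with $y$ restricted to $S=\mathrm{cl}_k(E(s))$. By induction, its queries and its report depend on $W$ only through $W|_S$. The output depends only on $W|_{E(T^*)}$.

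Conditioned on $W|_S$, the left side of (12) has second moment at most $n\|w\|^2/(d-n)$. For large $d$, a union bound shows that, with probability at least $0.9$, (12) holds for all queries and for the output with $S=E(T^*)$. On this event, the ideal run is the true run.

With probability at least $0.8$, the output is also accurate. It is then bounded, and strong convexity gives

$$
\mathrm{dist}(x^*,E(T^*))\le\sqrt{2\epsilon(f(0)-f(x^*))}+O(\delta).
$$

Taking $\delta$ small proves the lemma. □

## Appendix C: Proof of Lemma 3

Let $\mathcal B$ be the complement of $\mathcal A$. Put $a=\chi/4$, $a_{\mathcal B}=a|\mathcal B|$, $\delta_0=e^{-10}/4$ and $N=\lceil(2T^*/t+40)/\delta_0\rceil$.

**The instance.** For $\zeta\ge1$, define

$$
\psi_\zeta=aH(aH+\zeta I)^{-1}\psi,\quad \kappa=1-\langle\psi,\psi_\zeta\rangle,\quad \zeta'=1+\zeta(1-\kappa),\quad \kappa'=\frac{\zeta'}{a_{\mathcal B}+\zeta'}.
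$$

By continuity, some $\zeta\in[1,1+a_{\mathcal B}]$ satisfies $\zeta=1+\zeta'(1-\kappa')$. Then $\zeta\kappa+\zeta'\kappa'=2$.

We also have $\kappa\le\zeta\varrho/a$, $\kappa'\le\zeta'/a_{\mathcal B}$, and $\varrho\ge1/|\mathcal A|\ge1/(2|\mathcal B|)$. Therefore

$$
\kappa,\kappa'\le4\sqrt{\varrho/\chi}. \tag{13}
$$

By A2, both are at most $\delta_0/2$.

The variables are $x_i\in\mathcal F^{\otimes i}$ for $0\le i\le N$ and $y_i\in\mathcal F^{\otimes i}$ for $0\le i<N$. In (4), take the linear term $-\zeta x_0$. Give the users the following quadratic terms:

$$
\frac a2\sum_{i<N}\|(I\otimes P_k)(y_i\otimes\psi-x_{i+1})\|^2\quad(k\in\mathcal A),
$$

$$
\frac a2\sum_{i<N}\|x_i-y_i\|^2+\frac{\zeta-1}{2|\mathcal B|}\|x_N\|^2\quad(k\in\mathcal B).
$$

Each Hessian has norm at most $2a=\chi/2$. The minimizer is

$$
x_0=1,\qquad y_i=(1-\kappa')x_i,\qquad x_{i+1}=y_i\otimes\psi_\zeta .
$$

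Indeed, the first-order conditions follow from $a_{\mathcal B}(x_i-y_i)=\zeta'y_i=(\zeta-1)x_i$ and $aH(\psi-\psi_\zeta)=\zeta\psi_\zeta$.

The initial gap is $\zeta/2\le L/(2\gamma)$. The last block $x_N$ is a multiple of $e^{\otimes N}$, where $e=\psi_\zeta/\|\psi_\zeta\|$. By (13),

$$
\|x_N\|^2\ge\exp\big(-32N\sqrt{\varrho/\chi}\big). \tag{14}
$$

Since $\|e-\psi\|^2\le2\kappa$, we also have $\mathbb E\,\mathrm{dist}(e,\mathcal G(0,t))^2\ge\delta_0$.

**The reachable span.** Put $E_0(r)=\mathbb R$ and

$$
E_{i+1}(r)=\sum_{s=0}^rE_i(s)\otimes\mathcal G(s,r).
$$

We claim that every vector of $E(r)$ has its blocks $x_i,y_i$ in $E_i(r)$. Users in $\mathcal B$ preserve this property. For a job of $k\in\mathcal A$ that starts at $s$ and arrives at $r$, consider the subspace given by

$$
y_i\in E_i(s),\qquad x_{i+1}\in E_{i+1}(s)+(I\otimes P_k)E_{i+1}(s)+E_i(s)\otimes P_k\psi .
$$

It is $A_k$-invariant, because $P_k^2=P_k$ and $E_{i+1}(s)\subseteq E_i(s)\otimes\mathcal F$. Its second component lies in $E_{i+1}(r)$. The claim follows by induction on time.

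The spaces $E_i(s)$ increase with $s$, while $\mathcal G(s,r)$ decreases with $s$. With $E_i(-1)=\{0\}$, this gives the orthogonal decomposition

$$
E_{i+1}(r)=\bigoplus_{s=0}^r\big(E_i(s)\ominus E_i(s-1)\big)\otimes\mathcal G(s,r). \tag{15}
$$

Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$. Set $S_0=0$. Let $S_{i+1}$ be the least $r\ge S_i$ with $\|P_{\mathcal G(S_i,r)}e\|^2\ge U_i$, or $\infty$ if there is none. By (15) and induction,

$$
\|P_{E_i(r)}e^{\otimes i}\|^2=\Pr(S_i\le r\mid\text{latencies}).
$$

The event $S_i=s$ involves only jobs started before $s$, whereas $\mathcal G(s,\cdot)$ involves only jobs started at or after $s$. Averaged over the latencies, each increment therefore exceeds $t$ with conditional probability at least $\delta_0$. Chebyshev's inequality gives

$$
\Pr(S_N\le T^*)\le\Pr\big(\mathrm{Bin}(N,\delta_0)\le T^*/t\big)\le0.1.
$$

So, with probability at least $0.8$, $\mathrm{dist}(x^*,E(T^*))^2\ge\|x_N\|^2/2$.

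Together with Lemma 2, this implies $\|x_N\|^2\le4\epsilon L/\gamma\le4\sqrt\epsilon$. By (14), $N\ge c\ell\sqrt{\chi/\varrho}$. Since $C_0$ is large, the constant terms in $N$ can be absorbed, and the lemma follows. □

## Appendix D: Proof of Theorem 1

Let $I_k(\tau)=\int_\tau^\infty r\,o_k(r)\,dr$. By (1), $I_k(R)\le CR^2$. Some user has $o_k(r)\ge1$ for all $r<R$, so $\Theta^2\ge R^2/2$.

**Upper bound.** Take nearly optimal $\tau_k$ in (6) and move them into $[R/\sqrt K,R]$. This increases the objective by at most $CR^2$. Set $j_k=\lceil\log_2\tau_k\rceil+1$ and $J=\lceil\log_2R\rceil+2$. Each user has $O(\ln K)$ levels, and $\sum_k4^{j_k}\le C\Theta^2$.

Let $N_{kj}=\Pr(X_{k,0}\le2^j)$. Since $\Pr(Y_k\le2^j)\le2^jN_{kj}$ and $o_k$ is nonincreasing,

$$
\sum_{j=j_k}^J\frac{2^j}{N_{kj}}\le\sum_{j=j_k}^J4^j\big(1+o_k(2^j)\big)\le C\Theta^2 .
$$

Put $\lambda_{kj}=\frac14\min_{j\le i\le J}2^{-(i-j)/2}N_{ki}$. Then $\lambda_{kj}\le2^{-1/2}\lambda_{k,j+1}$, and summing geometric series gives

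$$
\sum_{i\le j}\lambda_{ki}\le N_{kj},\qquad \sum_j\frac{2^j}{\lambda_{kj}}\le C\sum_j\frac{2^j}{N_{kj}}\le C\Theta^2. \tag{16}
$$

Attach to each job $(k,s)$ independent Bernoulli marks $B_{kj,s}$ with means $\lambda_{kj}$. By the first inequality in (16), the marks can be coupled with the latency so that $B_{kj,s}=1$ implies $X_{k,s}\le2^j$. The BS draws them from their conditional law when the job arrives. A job that has not arrived within $2^j$ slots has mark $0$ at level $j$.

Use $\pi_{kj,t}=B_{kj,t-2^j}/\lambda_{kj}$. These weights are admissible, because $2^J\lambda_{kJ}\ge1/8$. They are mutually independent and have mean one. The vectors $z_{t-1}$ and $\Delta_{kj}$ depend only on weights used before time $t$. Hence the noise is uncorrelated with $z_{t-1}-w^*$, and its second moment is at most $\sum_{k,j}\mathbb E\|\Delta_{kj}\|^2/\lambda_{kj}$.

Young's inequality gives (2) with $\nu_j=0$ and $v_{kj}=1/(m\lambda_{kj})$. Lemma 1 applies with $m=C\sqrt\chi\,\Theta$.

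A user that knows its latency can draw the marks itself and serve only the marked levels. By (16), a delivered job has at most one mark on average. A mark at level $j<J$ requires uploading $\Delta_{kj}$, and a mark at level $J$ requires only $\nabla\phi_k(q_{kJ})$.

**Lower bound.** By (5), we may assume that $\Theta/R$ exceeds a large universal constant. Put $\Lambda=\Theta^2/4$ and $t=\lfloor\sqrt\Lambda/32\rfloor$. Then $R/t$ is as small as we wish, and $I_k(R)\le\Lambda/2$.

*Step 1: Coefficients.* Let $\tau_k\le R$ be the least positive integer with $I_k(\tau_k)\le\Lambda$. By (6), $\sum_k\tau_k^2\ge3\Lambda$. Each term is at most $\Lambda$, so there is a set $\mathcal A$ of at most $\lceil K/2\rceil$ users with

$$
\Lambda\le\sum_{k\in\mathcal A}\tau_k^2\le2\Lambda .
$$

Let $n_k(r)=\Pr(X_{k,0}<r/2)$. For an integer $r\ge1$, considering the jobs started by time $r/2$ gives $\Pr(Y_k\ge r)\le e^{-rn_k(r)/2}$. So $r'o_k(r')\le2/n_k(r)$ for $r'\in[r-1,r)$. Since $I_k(\tau_k-1)>\Lambda$,

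$$
\sum_{r=\tau_k}^R\frac1{n_k(r)}\ge\frac\Lambda4 .
$$

Define $\bar n_k(r)=\max\{n_k(r),n_k(\tau_k),1/\Lambda\}$ and $Z_k=\sum_{r=1}^R1/\bar n_k(r)$, so that $Z_k\ge\Lambda/4$. Put $\alpha_k(r)=\tau_k/(4Z_k\bar n_k(r))$ for $1\le r\le R$. This sequence is nonincreasing and is constant for $r\le\tau_k$. Therefore

$$
\sum_r\alpha_k(r)=\frac{\tau_k}4,\qquad \alpha_k(1)\le\frac14,\qquad \sum_rn_k(r)\alpha_k(r)^2\le\frac{\tau_k^2}{4\Lambda}. \tag{17}
$$

*Step 2: The gadget.* Put $z_0=1+1/t$ and

$$
a_k(z)=\sum_{r=1}^R\alpha_k(r)z^{r-1},\qquad \omega_k(z)=(z_0-z)a_k(z).
$$

On the unit circle, summation by parts gives $|\omega_k|\le2\alpha_k(1)+\tau_k/(4t)\le3/4$.

Draw $z=e^{is}$, $|s|\le\pi$, from the Poisson measure

$$
d\mu=\frac{z_0^2-1}{|z_0-z|^2}\,\frac{ds}{2\pi}.
$$

Given $z$, draw independent Bernoulli variables $\xi_k$, $k\in\mathcal A$, with means $p_k(z)=|\omega_k(z)|^2$.

For $|s|\le1/R$, we have $\mathrm{Re}\,a_k(z)\ge\tau_k/8$ and $|z_0-z|\ge1/t$. Hence $\sum_kp_k(z)\ge\Lambda/(64t^2)\ge16$ there. The remaining arc has measure at most $CR/t$, so

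$$
\Pr(\xi=0)\le e^{-16}+CR/t. \tag{18}
$$

Let $\mathcal F$ be the $L^2$ space of the law of $\xi$ conditioned on $\xi\ne0$. Let $\psi$ be the constant function $1$, and let $P_k$ be multiplication by $\xi_k$. Then $H\succeq I$, so we may take $\varrho=1$.

*Step 3: No chain polynomial approximates $\psi$.* Fix the latencies. Let $x_k$ be the least latency among the jobs of user $k$ started in $[0,t)$. Every element of $\psi-\mathcal G(0,t)$ is represented by a multilinear polynomial $q(\xi)$ with $q(0)=1$ whose monomials $\prod_{k\in S}\xi_k$ satisfy $\sum_{k\in S}x_k\le t$.

Let $\tilde a_k$ consist of the terms of $a_k$ with $r\le2x_k$, and put

$$
\tilde p_k(z)=(z_0-z)\,\tilde a_k(z)\,\omega_k(1/z).
$$

This Laurent polynomial vanishes at $z_0$, and its highest power is at most $2x_k$. Thus $\tilde q(z)=q(\tilde p(z))$ has highest power at most $2t$, and $\tilde q(z_0)=1$. The function $z^{-2t}\tilde q(z)$ is analytic on $|z|\ge1$, including at infinity. Subharmonicity gives

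$$
\int\ln|\tilde q|^2\,d\mu\ge-4t\ln z_0\ge-4. \tag{19}
$$

For $|z|=1$, multilinearity and independence give

$$
\tilde q(z)=\mathbb E\Big[q(\xi)\prod_k\Big(1+\frac{(\tilde p_k-p_k)(\xi_k-p_k)}{p_k(1-p_k)}\Big)\,\Big|\,z\Big].
$$

Factors with $p_k=0$ are omitted, since then $\tilde p_k=0$. By the Cauchy–Schwarz inequality and $p_k\le9/16$,

$$
|\tilde q(z)|^2\le\mathbb E[q(\xi)^2\mid z]\,e^{\Pi(z)},\qquad \Pi(z)=3|z_0-z|^2\sum_k|a_k(z)-\tilde a_k(z)|^2 .
$$

Combining this with (19) and Jensen's inequality, every such $q$ satisfies

$$
\mathbb E_\xi\,q(\xi)^2\ge\exp\Big(-4-\int\Pi\,d\mu\Big).
$$

Parseval's identity gives

$$
\int\Pi\,d\mu=3(z_0^2-1)\sum_k\sum_{r>2x_k}\alpha_k(r)^2 .
$$

Now $z_0^2-1\le3/t$ and $\Pr(x_k<r/2)\le t\,n_k(r)$. By (17), the expectation of $\int\Pi\,d\mu$ over the latencies is at most $9/2$. Another use of Jensen's inequality, together with (18), yields

$$
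\mathbb E\,\mathrm{dist}(\psi,\mathcal G(0,t))^2\ge e^{-9}-\Pr(\xi=0)\ge e^{-10}.
$$

Lemma 3 gives $T^*\ge ct\ell\sqrt\chi\ge c\sqrt\chi\,\Theta\ell$. □

## Appendix E: Proof of Theorem 2

Since $V(r)=K$ for $r<1$, we have $\Phi\ge\sqrt K$. The diagonal entries in (7) show that $V(r)\ge\max_k\Pr(Y_k>r)$, so $\Phi\ge R/\sqrt2$. Using the indicator of $\mathcal U_r$ as the rule gives

$$
V(r)\le K2^{-\lfloor r/R\rfloor}. \tag{20}
$$

**Upper bound.** Use the levels from $j_0=\lceil\log_2(\Phi/\sqrt K)\rceil$ to $J=\lfloor\log_2\Phi\rfloor+3$. Their number is $n=O(\ln K)$.

At level $j$, take an optimal rule $\pi$ for $V_j=V(2^j)\le\Phi^24^{-j}$. It satisfies $\|\mathbb E\pi-\mathbf 1\|^2\le V_j$ and $\mathrm{Cov}(\pi)\preceq V_jI$. Call user $k$ *slow* at this level if $\mathbb E\pi_k<1/2$. At most $4V_j$ users are slow, and none is slow at levels $J-1$ and $J$.

Let $j_k\ge j_0$ be the least level from which user $k$ is never slow. Then

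$$
\sum_k4^{j_k}\le K4^{j_0}+\sum_j4V_j4^{j+1}\le Cn\Phi^2 .
$$

Throughout a level-$j$ frame, use the weights $\pi_k/\mathbb E\pi_k$, computed from the jobs both started and delivered in the preceding window of length $2^j$. They have mean one and covariance at most $4V_jI$. At level $J$, each is nonzero with probability at least $1/2$, so they are admissible.

These weights are independent of $(\mathsf M_jz)_t$ and of the vectors $\Delta_{kj}$, which were determined before that window. Hence $n_{j,t}$ is uncorrelated with $(\mathsf M_jz)_t-w^*$. Young's inequality, applied at each level, gives (2) with $\nu_j=m/(n2^j)$ and $v_{kj}=4V_j/\nu_j$. Lemma 1 applies with $m=Cn\sqrt\chi\,\Phi$.

**Lower bound.** Fix $r$ and write $V=V(r)$. If $V<1$, then (20) gives $r\sqrt V\le CR\ln K$, and (5) suffices. Assume that $V\ge1$.

Write $\lambda_{\max}$ as a maximum over positive semidefinite matrices of trace one, and view these as Gram matrices. The minimax theorem gives vectors $g_k$ with $\sum_k\|g_k\|^2=1$ and

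$$
\mathbb E\,\mathrm{dist}\Big(\sum_kg_k,\ \mathrm{span}\{g_k:k\in\mathcal U_r\}\Big)^2=V.
$$

Split the users into two halves. For a half $\mathcal A$, put $g=\sum_{k\in\mathcal A}g_k$ and

$$
D(\mathcal U)=\mathrm{dist}\big(g,\mathrm{span}\{g_k:k\in\mathcal U\cap\mathcal A\}\big)^2\le K .
$$

By the triangle inequality, one half has $\mathbb ED(\mathcal U_r)\ge V/4$. With $v=V/8$, it follows that $\Pr(D(\mathcal U_r)\ge v)\ge1/(8K)$.

Let $i=\lceil\log_2(8K)\rceil$ and $t=r/i$. The set $\mathcal U_r$ contains $i$ independent copies of $\mathcal U_t$, and $D$ decreases under inclusion. Hence $\Pr(D(\mathcal U_t)\ge v)\ge1/2$.

Let $\psi=g/\|g\|$. Let $M$ be the linear contraction that sends $g$ to $\sqrt v\,\psi$ and fixes $g^\perp$. Take $\mathcal F=\mathrm{span}\{Mg_k:k\in\mathcal A\}$, and let $P_k$ project onto the span of $Mg_k$. Since $\psi=\sum_{k\in\mathcal A}Mg_k/\sqrt v$,

$$
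\psi^\top H^{-1}\psi=\min\Big\{\sum_k\|y_k\|^2:\sum_kP_ky_k=\psi\Big\}\le\frac1v=\frac8V .
$$

If $D(\mathcal U_t)\ge v$, there is a vector $y$ orthogonal to all $g_k$ with $k\in\mathcal U_t\cap\mathcal A$ such that $\langle y,g\rangle=1$ and $\|y\|^2\le1/v$. Then $M^{-1}y$ is orthogonal to $\mathcal G(0,t)$. Its inner product with $\psi$ is $1/\sqrt v$, and its squared norm is at most $2/v$. So $\mathrm{dist}(\psi,\mathcal G(0,t))^2\ge1/2$ on this event.

Lemma 3 gives $T^*\ge c\,\ell\sqrt\chi\,r\sqrt V/\ln K$. Take the supremum over $r$. □

## Appendix F: Proofs of the Corollaries

**Corollary 1.** For $r\ge1$,

$$
-\ln\Pr(Y_k>r)=-\sum_{s\le r}\ln\big(1-\lambda(1-(1-\lambda)^s)\big)\asymp\min\{(\lambda r)^2,\lambda r\}.
$$

It follows that $\mathbb E\min_{k\in S}Y_k\asymp1/(\lambda\sqrt{|S|})$, so $\Xi\asymp1/\lambda$. Also, $o_k(r)\asymp(\lambda r)^{-2}$ on $[1,1/\lambda]$, and $o_k$ decays exponentially in $\lambda r$ afterward. Therefore

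$$
\Theta^2\asymp\min_{1\le\tau\le1/\lambda}\Big\{K\tau^2+\lambda^{-2}\Big(1+\ln\frac1{\lambda\tau}\Big)\Big\}\asymp\lambda^{-2}\ln K .
$$

Apply Theorem 1. □

**Corollary 2.** Consider a random graph on $n$ vertices with edge probability $n^{-1/3}$. By Chernoff and union bounds, and a second moment estimate for triangles, the following hold with high probability:

- there are $K\asymp n^2$ triangles;
- each edge lies in at most $2n^{1/3}$ triangles;
- every set of $u$ vertices spans at most $C(n^{-1/3}u^2+u\ln n)$ edges.

Fix such a graph, and let the users be its triangles. In each slot, choose a uniform vertex. The triangles containing it have latency $1$, and the others have latency $\infty$.

A set of $u$ vertices spans at most $\min\{u,2n^{1/3}\}$ triangles per edge, and hence at most $Cu^2\ln n$ triangles. A set $S$ of users covering $u$ vertices has $\mathbb E\min_{k\in S}Y_k=n/u$. Thus $\Xi\le Cn\sqrt{\ln n}\le C\sqrt{K\ln K}$.

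Let $r=\lfloor n^{1/3}\rfloor$. Take orthonormal vectors $e_0$ and $e_\sigma$, one for each vertex, edge and triangle $\sigma$. Put

$$
g_k=r^{-1/2}e_0+\sum_{\emptyset\ne\sigma\subseteq k}e_\sigma,\qquad \|g_k\|^2\le8 .
$$

If $U$ is the set of vertices chosen in $r$ slots, define

$$
y=r^{1/2}e_0+\sum_{\emptyset\ne\sigma\subseteq U}(-1)^{|\sigma|}e_\sigma ,
$$

where the sum runs over vertices, edges and triangles. By inclusion–exclusion, $\langle y,g_k\rangle$ is $0$ for $k\in\mathcal U_r$ and $1$ otherwise. Moreover,

$$
\mathbb E\Big\langle y,\sum_kg_k\Big\rangle\ge K/2,\qquad \mathbb E\|y\|^2\le C\big(r+r^2n^{-1/3}+r^3/n\big)\le Cr .
$$

By the Cauchy–Schwarz inequality, every aggregation rule has mean squared error at least $cK^2/r$ on these vectors. So $V(r)\ge cK/r$ and $\Phi\ge c\sqrt{Kr}\ge cK^{7/12}$.

Independent users with the same marginals have $\lambda_k=3/n$, so (8) gives $\Theta\asymp\sqrt K$. Theorems 1 and 2 complete the proof. □
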